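# Calibrating the $H$-Test by Poisson Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

Searches for faint $\gamma$-ray pulsars rely on the $H$-test, whose asymptotic null distribution Kerr (2011) obtained by reducing an $m$-fold integral. We derive the same result, for any number of harmonics and any penalty, without evaluating an integral. In the null case the successive $Z^2$ statistics are the arrival times of a Poisson process, and Kerr's recursion is the law of total probability for a single Poisson count. Comparison with the neighboring count then solves the recursion in one subtraction. Finally, we show that the exponential approximation in common use bounds the asymptotic chance probability from above and becomes exact as $m\to\infty$.

## 1. Introduction

The light curve of an undetected pulsar is unknown, so a search for pulsation must be sensitive to both broad and narrow peaks. The $Z^2_m$ test (Buccheri et al. 1983) sums the power in a fixed number of harmonics, while the $H$-test (de Jager et al. 1989) lets the data choose that number. For two decades, $H$ was converted to a chance probability by simulation (de Jager & Büsching 2010).

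Kerr (2011, hereafter K11) supplied the analytic calibration and applied it to probability-weighted photons. That derivation constructs the joint density of $m$ dependent variables, reduces its integral to a series of polytope volumes, and evaluates the volumes through a second recursion with repeated changes of variable.

The same distribution is known in other settings. Its terms have the generalized Poisson form of Consul & Jain (1973), a close relative of the Borel–Tanner law for queues (Tanner 1961), and their sum is a finite-time ruin probability for exponential claims (Chan & Zhang 2006). Our contribution is therefore the derivation and not the formula.

We borrow two ideas. The first, sorting paths by their first contact with a boundary, is classical in the theory of Kolmogorov–Smirnov statistics (e.g., Feller 1948). The second comes from the reflection principle for lattice paths and its extension to integer slopes (Goulden & Serrano 2003; see also Renault 2007), where the paths that violate a boundary are counted as a fixed multiple of all paths to a neighboring endpoint. For Poisson counts, this multiple is just the ratio of two consecutive Poisson probabilities, and no bijection is needed.

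In Section 2 we define the statistics and state the calibration, and in Section 3 we prove it. Section 4 compares the proof with earlier ones. The Appendix, which the proof does not use, treats the limit of many harmonics.

## 2. Statistical Tests for Periodicity

Consider photons with phases $\phi_\ell$ and fixed weights $w_\ell$. The unweighted tests have $w_\ell=1$. Under the null hypothesis the phases are independent and uniform on $[0,1)$. By *asymptotic* we mean that the maximum harmonic $m$ is fixed while the sample grows with $\max_\ell w_\ell^2/\sum_\ell w_\ell^2\to0$.

### 2.1. The $Z^2_m$ Test

The power in the first $i$ harmonics is

$$
Z^2_i=\sum_{k=1}^{i}Y_k,\qquad Y_k\equiv\frac{2}{\sum_\ell w_\ell^2}\,\Big|\sum_\ell w_\ell\,e^{2\pi\mathrm{i}k\phi_\ell}\Big|^2. \tag{1}
$$

K11 starts from the fact that $Y_1,\dots,Y_m$ are asymptotically independent $\chi^2_2$ variables. To see this, note that the $2m$ quantities $\sqrt2\cos2\pi k\phi$ and $\sqrt2\sin2\pi k\phi$, $1\le k\le m$, form a bounded random vector with zero mean and identity covariance. The condition on the weights thus implies Lindeberg's condition, and the normalized weighted sum of these vectors tends to a standard normal vector. Each $Y_k$ is the sum of the squares of its own pair of components.

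### 2.2. The $H$-Test

For a penalty $c\ge0$, conventionally $c=4$, the statistic is

$$
H_m=\max_{1\le i\le m}\left[Z^2_i-c\,(i-1)\right]. \tag{2}
$$

This is a continuous function of $Y_1,\dots,Y_m$. Its asymptotic distribution function $F_{H_m}$, with or without weights, is therefore found by taking the $Y_k$ to be exactly independent and $\chi^2_2$. We do so from here on, for all $k\ge1$. Clearly $F_{H_m}(h)=0$ for $h\le0$.

The result of K11 is that, for all $m\ge1$, $c\ge0$, and $h>0$,

$$
1-F_{H_m}(h)=e^{-h/2}\sum_{n=0}^{m-1}\alpha^nI_n(h),\qquad \alpha\equiv\tfrac12e^{-c/2}, \tag{3}
$$

where $I_0=1$ and

$$
I_n(h)=\frac{(h+nc)^n}{n!}-\sum_{j=1}^{n}I_{n-j}(h)\,\frac{(jc)^j}{j!}. \tag{4}
$$

(The index in the sum appears in K11 as $n-j-1$, a misprint that would call for an undefined $I_{-1}$.) We prove Eqs. 3 and 4 together with the explicit solution

$$
I_n(h)=\frac{h\,(h+nc)^{n-1}}{n!}. \tag{5}
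$$

## 3. Calculating Crossing Probabilities

A $\chi^2_2$ variable is exponential with mean 2, so $Z^2_1,Z^2_2,\dots$ are the arrival times of a Poisson process of rate $1/2$ (e.g., Feller 1971, Ch. I). That is, the numbers of arrivals in disjoint intervals are independent, and an interval of length $t$ contains $j$ arrivals with probability

$$
p_j(t)=e^{-t/2}\,\frac{(t/2)^j}{j!}.
$$

This is the only outside fact used in this section.

### 3.1. The Distribution of $H_m$

Let $N_n$ be the number of arrivals in $[0,h+nc]$, so that $Z^2_{n+1}-nc>h$ exactly when $N_n\le n$. Let $T$ be the first $n\ge0$ for which this occurs ($T=\infty$ if there is none), and put $q_n\equiv P(T=n)$. Then

$$
1-F_{H_m}(h)=P(T<m)=\sum_{n=0}^{m-1}q_n,\qquad q_0=e^{-h/2}. \tag{6}
$$

If $T=k$, then $N_k=k$. This is immediate for $k=0$, and for $k\ge1$ it follows from $k-1<N_{k-1}\le N_k\le k$. Moreover, the event $T=k$ is determined by $N_0,\dots,N_k$, so it is independent of the arrivals after $h+kc$.

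Now fix $n\ge1$. The event $N_n=n$ forces $T\le n$. It therefore occurs exactly when either $T=n$, or $T=n-j$ for some $1\le j\le n$ and the remaining interval, of length $jc$, contains $j$ arrivals. Hence

$$
p_n(h+nc)=q_n+\sum_{j=1}^{n}q_{n-j}\;p_j(jc). \tag{7}
$$

Write $q_n=e^{-h/2}\alpha^nI_n$. Since $p_n(h+nc)=e^{-h/2}\alpha^n(h+nc)^n/n!$ and $p_j(jc)=\alpha^j(jc)^j/j!$, Eq. 6 is Eq. 3, and Eq. 7 divided by $e^{-h/2}\alpha^n$ is Eq. 4. This proves the result of K11. ∎

### 3.2. Evaluation of $I_n$

Apply the same reasoning to the event $N_n=n-1$. Now $T=n$ is impossible, and the remaining interval must contain $j-1$ arrivals:

$$
p_{n-1}(h+nc)=\sum_{j=1}^{n}q_{n-j}\;p_{j-1}(jc). \tag{8}
$$

But $p_j(jc)=(c/2)\,p_{j-1}(jc)$, *with the same factor for every $j$*. Subtracting $c/2$ times Eq. 8 from Eq. 7 thus cancels the whole sum:

$$
q_n=p_n(h+nc)-\frac c2\,p_{n-1}(h+nc)=\frac{h}{h+nc}\;p_n(h+nc). \tag{9}
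$$

Division by $e^{-h/2}\alpha^n$ gives Eq. 5. ∎

### 3.3. Validation

Eq. 4 gives $I_1=h$ and $I_2=(h+2c)^2/2-hc-2c^2=h(h+2c)/2$, in agreement with Eq. 5. For $c=0$ we have $H_m=Z^2_m$, and Eq. 3 reduces to $e^{-h/2}\sum_{n<m}(h/2)^n/n!$, the $\chi^2_{2m}$ tail probability.

## 4. Discussion

Eq. 7 replaces all three stages of the derivation in K11: the joint density, its reduction to volumes, and the evaluation of those volumes. It also explains the form of the answer. Up to a common factor, the leading term of Eq. 4 is the probability of $n$ arrivals, and the $j$th subtracted term removes the cases in which the threshold was first exceeded $j$ harmonics earlier.

The probability literature offers shorter routes than that of K11, but each needs a step that is absent from Section 3.

* **Induction.** The shortest route we know is the recursive one of ruin theory (cf. Chan & Zhang 2006). Conditioning on $Y_1$ gives $I_n(h)=\int_0^hI_{n-1}(h+c-u)\,du$. One then guesses Eq. 5 and checks it by induction, integrating over the threshold. Reaching Eq. 4 takes a further argument, such as Abel's extension of the binomial theorem.
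* **Ballot theorems.** One may instead condition on $N_n=n$ and obtain the factor $h/(h+nc)$ from a ballot or hitting-time theorem. That theorem then carries the difficulty and needs its own proof, by cyclic shifts or induction (Takács 1967; van der Hofstad & Keane 2008) or by martingales and a change of measure (Borovkov & Burq 2001).
* **Last crossings.** Sheth (1998) reaches the generalized Poisson law from the last crossing of the same line by a Poisson process. The argument sums an infinite series using the known mean of the Borel distribution. In our notation it requires $c<2$, which excludes the standard test.

The proof above works at a single value of $h$ and uses only finite sums of Poisson probabilities. It involves no calculus, induction, or combinatorial identity, and the answer need not be known beforehand. Indeed, inserting Eq. 5 in Eq. 4 yields the relevant case of Abel's identity as a by-product.

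## 5. Conclusion

We have obtained the full asymptotic calibration of the weighted and unweighted $H$-tests from one decomposition of a Poisson probability, and its closed form from a second. The chance probability for any $m\ge1$, $c\ge0$, and $h>0$ is the sum of positive terms

$$
1-F_{H_m}(h)=\sum_{n=0}^{m-1}\frac{h\,(h+nc)^{n-1}}{2^n\,n!}\;e^{-(h+nc)/2}. \tag{10}
$$

## Appendix: General Properties for Large $m$

K11 observed numerically that, for $c=4$ and $m\ge10$, the tail probability is close to $\exp(-0.3984\,h)$ at practical values of $h$. An exponential limit is a classical property of random walks with exponential upward steps (Feller 1971, Ch. XII). Here we recover it, with bounds, by applying the usual exponential change of scale from ruin theory to Eq. 10.

Let $c>2$. The function $xe^{-x/2}$ rises from zero on $[0,2]$ and falls thereafter, so there is a unique $c'\in(0,2)$ with $c'e^{-c'/2}=ce^{-c/2}$. Set $\rho\equiv c'/c$ and $\lambda\equiv(1-\rho)/2$, so that $\rho\,e^{\lambda c}=1$.

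Denote the tail probability in Eq. 10 by $P_m(h,c)$. Replacing $(h,c)$ with $(\rho h,\rho c)$ multiplies its $n$th term by $\rho^ne^{\lambda(h+nc)}=e^{\lambda h}$, and so

$$
P_m(h,c)=e^{-\lambda h}\,P_m(\rho h,\rho c). \tag{A1}
$$

The last factor is a probability, hence at most 1. Keeping only the term $i=m$ of Eq. 2 bounds it from below. Therefore

$$
P\!\left[\chi^2_{2m}>\rho h+(m-1)c'\right]\;\le\;e^{\lambda h}\left[1-F_{H_m}(h)\right]\;\le\;1. \tag{A2}
$$

Since $\chi^2_{2m}/m\to2>c'$ in probability, the left side tends to 1 as $m\to\infty$ at fixed $h$. Thus $e^{-\lambda h}$ never understates the asymptotic chance probability, and it is exact in the limit of many harmonics.

For $c=4$, we find $\rho\approx0.203188$ and $\lambda\approx0.398406$. At $m=10$ and $h=50$, the left side of Eq. A2 is at least $P(\chi^2_{20}>17.5)>1/2$. Because $P_m(\rho h,\rho c)$ increases with $m$ and decreases with $h$, the exponential formula is accurate to within a factor of 2 for all $m\ge10$ and $0<h\le50$, in agreement with the numerical findings of K11.
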